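\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\pick}{\mathrm{pick}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\IR}{\mathrm{IR}}

\title{The Asymptotic Bias--Variance Frontier of Model-free Resampling\\
for Off-policy Prediction with Bounded Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance Resampling (IR) draws transitions from a replay buffer in proportion to their importance ratios, and the resulting updates are biased. We determine how far the bias can be reduced by resampling alone, and what the reduction costs in variance. The buffer holds $n$ consecutive transitions of a stationary trajectory, the ratios are at most a known constant $M$, and the resampler sees the buffer and the policies but not the dynamics or the update. Bias and full-buffer variance are taken in the worst case over finite MDPs, as $n\to\infty$. We prove that bias $(1-1/M)^{xn+o(n)}$ is compatible with the variance of IR exactly when $x\le 1/2$. Beyond that point the least variance is larger by a factor $1+3(2x-1)^2$ for $x\le 2/3$, and $4/(9(1-x))$ for $2/3\le x<1$. We also find the frontier for MDPs with Dobrushin coefficient at most $\tau$. The best bias exponent and the variance of IR can be had together if and only if $\tau^2\le 1-1/M$. The lower bound shows that the mean age of replayed transitions limits the bias. A new algorithm, Elastic Resampling, attains it.
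\end{abstract}

\section{Introduction}

An agent that learns predictions about many policies from one stream of experience has to correct for the difference between each target policy $\pi$ and its behavior $\mu$. \citet{schlegel2019} proposed to make this correction when data is replayed. Their algorithm, Importance Resampling (IR), follows \citet{rubin1988}: it draws from a sliding window of $n$ transitions with probabilities proportional to the ratios $\rho=\pi/\mu$. The learner receives plain transitions with no weights attached, so any on-policy update can be used unchanged. They showed that IR shares the bias of Weighted Importance Sampling (WIS), which is of order $1/n$ for independent transitions. Its variance is that of WIS plus a mini-batch term. They removed the bias by multiplying the update by the average ratio, which brings back a weight. It is natural to ask how much of the bias can be removed without one.

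For independent samples, much is known. \citet{skare2003} improve the order of the bias by adjusting the resampling probabilities, and \citet{cardoso2022} reduce it by iterated resampling while controlling the variance. \citet{block2023} give nearly matching bounds for selecting one of $n$ samples under an $f$-divergence constraint. When $\rho\le M$, the least worst-case bias in total variation is exactly $(1-1/M)^n$. It is attained by the uniform race of \citet{shin2026} and by independence Metropolis--Hastings \citep{kurennoy2026}. \citet{deligiannidis2024} compare the latter with WIS, which has the smaller asymptotic variance but often the larger bias. These results do not say whether a small bias \emph{must} be paid for in variance. They also do not apply to a replay buffer, where each action changes the states that follow it.

The transitions in a buffer have an order, and sampling by age is common in practice \citep{wang2019}. \citet{korniak2026} find empirically that both the mean recency of replayed data and the spread of the replay distribution affect performance. The usual reason to prefer recent data is that the policy changes. We find that mean recency and spread also govern off-policy resampling when the policies are fixed and the data is stationary.

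In this work, we characterize the worst-case trade-off between bias and variance, for bounded ratios and large $n$, over all resamplers that know neither the dynamics nor the update. We first introduce Elastic Resampling (ER), which can spread its draws over the buffer according to any Lipschitz profile. With the uniform profile it has the asymptotic variance of IR on every irreducible finite MDP, and bias at most $(1-1/M)^{n/2-O(\sqrt n)}$ however slowly the MDP mixes. We then show that (a) no resampler with the variance of IR can improve the exponent $n/2$ in the worst case, (b) linear and ramp profiles give the exact price of each larger exponent, and (c) the price vanishes at a sharp mixing threshold. To our knowledge, no lower bound linking the bias and variance of resamplers was known in this setting.

\section{Background}

Fix $M>1$ and write
\[
p=1/M,\qquad \lambda=\log\frac{1}{1-p},
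\]
so that $(1-1/M)^n=e^{-\lambda n}$. An \emph{instance} consists of finite state and action sets, dynamics $P(s'|s,a)$, and policies $\mu$ and $\pi$. All of our results use the following assumption.

\begin{assumption}\label{assum}
The policies satisfy $\pi(a|s)\le M\mu(a|s)$. The state chain under $\mu$ is irreducible, with stationary distribution $d_\mu$. The transitions $X_t=(S_t,A_t,S_{t+1})$, $t\in\mathbb Z$, form a stationary trajectory under $\mu$. The buffer is $B=(X_1,\dots,X_n)$, with $X_n$ the newest.
\end{assumption}

Let $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. As in \citet{schlegel2019}, the target is the distribution $q(s,a,s')=d_\mu(s)\pi(a|s)P(s'|s,a)$, and $\E_\pi$ denotes expectation under $q$. An \emph{update} is a real function $\Delta$ of a transition, such as one coordinate of the temporal difference (TD) update at fixed weights. We write $\Delta_t=\Delta(X_t)$.

We measure mixing by the coefficient of \citet{dobrushin1956}. For $\tau\in(0,1]$, let $\mathcal M_\tau$ be the set of instances in which
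\[
\TV\big(P(\cdot|s,a),P(\cdot|\tilde s,\tilde a)\big)\le\tau\quad\text{for all }s,a,\tilde s,\tilde a,
\]
where $\TV$ is total variation distance. Put $\eta=\log(1/\tau)$. The class $\mathcal M_1$ contains every instance.

A \emph{resampler} $w$ maps the two policies and the buffer to a probability vector $(w_1,\dots,w_n)$, from which an index $I$ is drawn. It may depend on $n$, $M$ and $\tau$, but it is not given $P$ or $\Delta$. IR is the resampler $w_i=\rho_i/\sum_j\rho_j$, taken to be uniform if all ratios vanish. The definition also covers any priority based on ratios, ages and states, and rules that fit a model to the buffer. It excludes prioritization by TD error and methods that rescale the update.

For a mini-batch of $k$ indices drawn independently given $B$,
\[
\E\Big(\frac1k\sum_{j=1}^k\Delta_{I_j}-\E_\pi\Delta\Big)^2
=\frac1k\,\E(\Delta_I-\E_\pi\Delta)^2+\Big(1-\frac1k\Big)\E\Big(\sum_{i=1}^n w_i\Delta_i-\E_\pi\Delta\Big)^2 .
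\]
The first term is nearly the same for all resamplers with small bias. The second is the error that remains however often the buffer is replayed, and it is the one we compare. Call an update $\delta$ \emph{centered} if $|\delta|\le1$ and $\E_\pi[\delta\mid S=s]=0$ for every $s$. The TD error at the true value function is centered, up to scale. We define
\[
\Bias_\tau(w)=\sup_{\mathcal M_\tau}\TV\big(\mathrm{law}(X_I),q\big),\qquad
\V_\tau(w)=\sup_{\mathcal M_\tau}\ \sup_{\delta\text{ centered}}\E\Big(\sum_{i=1}^n w_i\delta_i\Big)^2,
\]
and the \emph{recency} $\Rec_\tau(w)=\sup_{\mathcal M_\tau}\E[I]$. The bias is the largest error in the expected update over all updates with values in $[0,1]$. We refer to $\V_\tau$ as the variance, although it includes a squared bias that is negligible in all our comparisons. A sequence of resamplers, one for each $n$, \emph{attains exponent $\beta$} if $\Bias_\tau\le e^{-\beta n+o(n)}$. Limits are taken as $n\to\infty$ with $M$ and $\tau$ fixed.

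\section{Elastic Resampling}\label{sec:er}

In this section we define ER and bound its bias and variance. Proofs are deferred to Appendix~\ref{app}.

ER chooses a position in the buffer and searches backward from it by rejection sampling. The difficulty is that a search from an old position can run off the end of the buffer. Avoiding the old positions would waste data. Moving the position whenever the search would fail introduces bias, because the failure is correlated with later states. ER moves the position in a way that leaves the total probability given to each time step, summed over all sliding windows, exactly unchanged.

\paragraph{Parameters.} The input is a \emph{profile} $f$, a Lipschitz probability density on $[0,1]$, with mean $\bar f$. Set
\[
L=\lceil\sqrt n\,\rceil,\qquad D=n-L,\qquad c=p\,n^{-1/3}.
\]
Draw $\Theta$ from $f$, and let $J$ be $\lceil(D-1)\Theta\rceil$ plus an independent Bernoulli variable, whose parameter is chosen to make $m=\E J$ an integer. Then $J\in\{1,\dots,D\}$. Since $f$ is Lipschitz, the probabilities $a_j=\prob(J=j)$ satisfy
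\begin{equation}\label{eq:a}
m=\bar fn+O(\sqrt n),\qquad n\sum_j a_j^2\to\int_0^1f^2,\qquad \sum_{j\in\mathbb Z}|a_{j+1}-a_j|=O(1/n).
\end{equation}
We take $n$ large enough, depending only on $M$ and $f$, that $m\ge L$ and $n^3(1-c)^L\le1$.

\paragraph{Labels.} Using independent uniform variables $U_t$ on $[0,1]$, give time $t$ the label
\[
Y_t=2\ \text{ if }U_t<c\rho_t,\qquad Y_t=1\ \text{ if }c\rho_t\le U_t<p\rho_t,\qquad Y_t=0\ \text{ otherwise.}
\]
Let $\last(t)$ be the largest $i\le t$ with $Y_i\ge1$. Call $t$ \emph{covered} if some $i\in(t-L,t]$ has $Y_i=2$. In that case let $\pick(t)$ be the largest such $i$, and otherwise let $\pick(t)=\last(t-L)$. The rare label 2 spreads a search over many transitions, and label 1 serves as a fallback. For the analysis we define labels at all $t\in\mathbb Z$. The algorithm reads only $Y_1,\dots,Y_n$.

\paragraph{The elastic shift.} For each $j\in\{1,\dots,D\}$, tile the real line by consecutive half-open intervals $C^j_t$, $t\in\mathbb Z$, with lengths
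\[
|C^j_t|=\begin{cases}1&\text{if $t$ is covered,}\\ j/m&\text{otherwise,}\end{cases}
\qquad\text{and set}\qquad
K(s,t)=\sum_{j=1}^D a_j\,\big|(C^j_s+j)\cap C^j_t\big| .
\]
Each interval has length one on average over $j$, which makes $K$ doubly stochastic (Lemma~\ref{lem:shift}). Across covered times, $K$ moves forward by $J$ steps. Across uncovered times, short moves are stretched and long moves are compressed, so that all become $m$ steps. Old positions are therefore skipped when they have nothing to offer.

\paragraph{The correction.} Let $r=L+m\le n$. If $T$ is drawn from $K(L,\cdot)$, then $\pick(T)$ falls outside the buffer exactly on the event
\[
F=\{Y_1=\dots=Y_m=0,\ \ Y_t\ne2\text{ for }m<t\le r\}.
\]
On $F$, ER uses $\last(n)$ instead. A small transfer of probability between two searches then cancels the effect of this substitution, except on features of the state that remember nearly $n$ steps. To define it, put
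\[
\zeta_\ell(y_1,y_2,\dots)=\prob(F\mid Y_{\ell+1}=y_1,\dots,Y_r=y_{r-\ell})\quad(0\le\ell\le r),
\qquad
v=\sum_{\ell=L}^{r-1}\zeta_\ell(Y_L,Y_{L+1},\dots).
\]
The labels are i.i.d.\ with a known law (Lemma~\ref{lem:labels}). Thus $\zeta_\ell$ is an indicator times an explicit constant that is at most $(1-c)^\ell$, and $n^2v\le1$.

\paragraph{The algorithm.} One draw of $\ER_f$ proceeds as follows.
\begin{enumerate}
\item Generate fresh labels $Y_1,\dots,Y_n$. Use step 2 with probability $1-n^{-2}$, and step 3 otherwise.
\item If $F$ holds, set $I=\last(n)$. If not, draw $T$ from $K(L,\cdot)$ and set $I=\pick(T)$.
\item Set $I=\last(n)$ with probability $(n^2-1)v$, and $I=\last(n-1)$ otherwise.
\item If the search found no index in the buffer, set $I=n$.
\end{enumerate}
This defines a resampler, with $w_i=\prob(I=i\mid B)$. It uses only $M$ and the ordered ratios, and it does not use $\tau$.

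\subsection{Bias of ER}

The bound on the bias exponent depends on the profile only through its mean.

\begin{theorem}\label{thm:bias}
Under Assumption~\ref{assum}, for every profile $f$ and every $\tau\in(0,1]$,
\[
\Bias_\tau(\ER_f)\le\exp\Big(-n\min\{\lambda,\ \lambda\bar f+\eta\}+O(\sqrt n)\Big),
\qquad \Rec_\tau(\ER_f)=\bar fn+O(\sqrt n).
\]
The implied constants depend only on $M$ and $f$.
\end{theorem}

In particular, no constant fraction of the buffer has to be set aside as burn-in. The uniform profile gives bias at most $(1-1/M)^{n/2-O(\sqrt n)}$ on every instance.

\subsection{Variance of Updates}

The variance depends on the profile only through $\int f^2$, and the comparison with IR holds instance by instance.

\begin{theorem}\label{thm:var}
Under Assumption~\ref{assum}, for every instance and update $\Delta$ there is a $\sigma^2\ge0$ such that, for every profile $f$,
\[
n\,\E\Big(\sum_iw^{\IR}_i\Delta_i-\E_\pi\Delta\Big)^2\to\sigma^2,
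\qquad
n\,\E\Big(\sum_iw^{\ER_f}_i\Delta_i-\E_\pi\Delta\Big)^2\to\sigma^2\int_0^1f^2 .
\]
Moreover, for every $\tau\in(0,1]$, we have $n\V_\tau(\IR)\to M$ and $n\V_\tau(\ER_f)\to M\int_0^1f^2$.
\end{theorem}

Uniform ER therefore loses nothing to IR at first order. Tilting the profile toward recent data improves the bias bound and raises the variance. We next show that every resampler faces this choice.

\section{Limits of Resampling}

\subsection{Bias and Recency}

\begin{theorem}\label{thm:recency}
Under Assumption~\ref{assum}, for every $n\ge2$, every $\tau\in(0,1]$ and every resampler $w$,
\[
\Bias_\tau(w)\ge\max\Big\{(1-p)^n,\ \ \frac{\tau^{n-1}}{2n}\,(1-p)^{\lceil\Rec_\tau(w)\rceil}\Big\}.
\]
\end{theorem}

The first bound is the familiar probability that the buffer contains no usable transition. The second is a conservation argument, in the spirit of the mass transport arguments for extra head schemes \citep{liggett2002,holroyd2005}. Suppose that the behavior takes $h$ consecutive actions that the target never takes. The windows that begin inside this run must place their probability after it. Windows that begin later cannot see the run, so they behave as usual and leave room for at most about $\Rec_\tau(w)$ units of probability. If $h$ is larger, the transitions that follow the run are oversampled, and a state that remembers the run exposes the error.

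Theorems~\ref{thm:bias} and~\ref{thm:recency} match up to a factor $e^{O(\sqrt n)}$. Thus $\ER_f$ has the best bias exponent among all resamplers with its recency, for all $\tau$ at once.

\subsection{The Bias--Variance Frontier}

It remains to choose the least concentrated profile with mean at least $x$. We use the following profiles $f_x$, and write $\kappa(x)=\int f_x^2$.
\[
\begin{array}{l|l|l}
 & f_x(t) & \kappa(x)\\[2pt]\hline
\rule{0pt}{14pt}x\le1/2 & 1 & 1\\[5pt]
1/2\le x\le2/3 & 1+12\big(x-\tfrac12\big)\big(t-\tfrac12\big) & 1+3(2x-1)^2\\[5pt]
2/3\le x<1 & \dfrac{2\,(t-3x+2)_+}{9(1-x)^2} & \dfrac{4}{9(1-x)}
\end{array}
\]
Direct integration shows that $f_x$ is a density with mean $\max\{x,1/2\}$. We put $\kappa(1)=\infty$. The following is our main result.

\begin{theorem}\label{thm:frontier}
Under Assumption~\ref{assum}, fix $\tau\in(0,1]$. No sequence of resamplers attains an exponent larger than $\lambda$. For $0<\beta\le\lambda$, let $x=(\beta-\eta)/\lambda$.
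\begin{enumerate}
\item[(a)] Every sequence of resamplers that attains exponent $\beta$ satisfies
\[
\liminf_{n\to\infty}\frac{\V_\tau(w)}{\V_\tau(\IR)}\ge\kappa(x).
\]
\item[(b)] If $x<1$, then $\ER_{f_x}$ attains exponent $\beta$, and its ratio converges to $\kappa(x)$.
\end{enumerate}
\end{theorem}

Since $\kappa(x)=1$ exactly when $x\le1/2$, the theorem identifies how far IR can be improved for free.

\begin{corollary}
Among sequences with $\limsup\V_\tau(w)/\V_\tau(\IR)\le1$, the largest attainable exponent is $\min\{\lambda,\lambda/2+\eta\}$. It equals the unconstrained optimum $\lambda$ if and only if $\tau^2\le1-1/M$.
\end{corollary}

With no mixing assumption, half of the optimal exponent is free. Two thirds of it costs a factor $4/3$ in variance, and the full exponent is incompatible with variance $O(1/n)$. For large $M$, the conflict disappears when the forgetting time $1/(1-\tau)$ is below about $2M$. In particular there is no conflict for contextual bandits, where all rows of $P$ are equal. The trade-off comes from the memory of the environment.

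\section{Conclusion}

We determined the worst-case asymptotic frontier between bias exponent and variance for model-free resampling from a sliding window with bounded ratios. The mean of the replay profile sets the best exponent, its squared norm sets the variance, and ER attains the frontier. IR has the best variance constant, but its bias can be made exponentially small without changing that constant.

The results have limits. The lower bounds use state spaces large enough that states rarely repeat within a buffer, and they do not constrain a method designed for one small MDP. The analysis treats the update at fixed weights. ER relabels the buffer for every draw, and its parameters were chosen for the proofs, so we make no claim about its performance at practical buffer sizes. Natural next steps are to let $M$ grow with $n$ and to find the frontier for a given number of states.

\begin{thebibliography}{99}

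\bibitem[Block and Polyanskiy(2023)]{block2023}
A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In \emph{COLT}, 2023. arXiv:2302.04658.

\bibitem[Cardoso et~al.(2022)]{cardoso2022}
G.~Cardoso, S.~Samsonov, A.~Thin, E.~Moulines, and J.~Olsson. BR-SNIS: Bias reduced self-normalized importance sampling. In \emph{NeurIPS}, 2022. arXiv:2207.06364.

\bibitem[Casella and Robert(1996)]{casella1996}
G.~Casella and C.~P. Robert. Rao-Blackwellisation of sampling schemes. \emph{Biometrika}, 83, 1996.

\bibitem[Deligiannidis et~al.(2024)]{deligiannidis2024}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

\bibitem[Dobrushin(1956)]{dobrushin1956}
R.~L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. \emph{Theory of Probability and Its Applications}, 1, 1956.

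\bibitem[Holroyd and Peres(2005)]{holroyd2005}
A.~E. Holroyd and Y.~Peres. Extra heads and invariant allocations. \emph{Annals of Probability}, 33, 2005.

\bibitem[Korniak et~al.(2026)]{korniak2026}
M.~Korniak, M.~Czarnecki, Y.~As, P.~Mi{\l}o\'s, P.~Abbeel, and M.~Nauman. When does non-uniform replay matter in reinforcement learning? arXiv:2605.10236, 2026.

\bibitem[Kurennoy et~al.(2026)]{kurennoy2026}
A.~Kurennoy, R.~Yarullin, and F.~Reid. Metropolis--Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

\bibitem[Last and Thorisson(2009)]{last2009}
G.~Last and H.~Thorisson. Invariant transports of stationary random measures and mass-stationarity. \emph{Annals of Probability}, 37, 2009.

\bibitem[Liggett(2002)]{liggett2002}
T.~M. Liggett. Tagged particle distributions or how to choose a head at random. In \emph{In and Out of Equilibrium}. Birkh\"auser, 2002.

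\bibitem[Nummelin(1978)]{nummelin1978}
E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43, 1978.

\bibitem[Rubin(1988)]{rubin1988}
D.~B. Rubin. Using the SIR algorithm to simulate posterior distributions. In \emph{Bayesian Statistics 3}, 1988.

\bibitem[Schlegel et~al.(2019)]{schlegel2019}
M.~Schlegel, W.~Chung, D.~Graves, J.~Qian, and M.~White. Importance resampling for off-policy prediction. In \emph{NeurIPS}, 2019. arXiv:1906.04328.

\bibitem[Shin et~al.(2026)]{shin2026}
S.~Shin, J.~Pang, and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

\bibitem[Skare et~al.(2003)]{skare2003}
{\O}.~Skare, E.~B{\o}lviken, and L.~Holden. Improved sampling-importance resampling and reduced bias importance sampling. \emph{Scandinavian Journal of Statistics}, 30, 2003.

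\bibitem[Wang and Ross(2019)]{wang2019}
C.~Wang and K.~Ross. Boosting soft actor-critic: Emphasizing recent experience without forgetting the past. arXiv:1906.04009, 2019.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\subsection{Labels and the Elastic Shift}

The first lemma is rejection sampling, written as a splitting of the behavior policy in the manner of \citet{nummelin1978}. Let $\mathcal G_t=\sigma(X_u,Y_u:u\le t)$. Note that $S_t$ is $\mathcal G_{t-1}$-measurable.

\begin{lemma}\label{lem:labels}
\begin{enumerate}
\item[(i)] The labels are i.i.d., equal to $0,1,2$ with probabilities $1-p$, $p-c$, $c$. The sequence $(Y_u)_{u\ge t}$ is independent of $\mathcal G_{t-1}$.
\item[(ii)] Given $\mathcal G_{t-1}$ and $(Y_u)_{u\ge t}$, the action $A_t$ has law $\pi(\cdot|S_t)$ if $Y_t\ge1$, and law $(\mu-p\pi)(\cdot|S_t)/(1-p)$ if $Y_t=0$. The next state is then drawn from $P(\cdot|S_t,A_t)$.
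\item[(iii)] If an event $E$ is determined by $(Y_u)_{u\ge i}$ and implies $Y_i\ge1$, then $\E[\Delta_i\one_E]=\prob(E)\,\E_\pi\Delta$. In particular, $X_{\last(t)}$ and $X_{\pick(t)}$ have law $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mathcal G_{t-1}$, the probability of $\{A_t=a,Y_t=y\}$ is $\mu(a|S_t)-p\pi(a|S_t)$ for $y=0$, $(p-c)\pi(a|S_t)$ for $y=1$, and $c\pi(a|S_t)$ for $y=2$. The sums over $a$ are constants, so $Y_t$ is independent of $\mathcal G_{t-1}$. Iterating gives (i). The same formulas give (ii), since the labels after $t$ are independent of $\mathcal G_t$. By (i), $S_i$ has law $d_\mu$ given $(Y_u)_{u\ge i}$, so (ii) gives the identity in (iii). Apply it to $\{\last(t)=i\}$ and $\{\pick(t)=i\}$, and sum over $i$.
\end{proof}

Part (iv) of the next lemma uses the standard principle that a shift-equivariant, doubly stochastic kernel preserves a stationary law \citep{holroyd2005,last2009}.

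\begin{lemma}\label{lem:shift}
Let $T$ be drawn from $K(L,\cdot)$, given the trajectory and the labels.
\begin{enumerate}
\item[(i)] Every row and column of $K$ sums to one. The entry $K(s,t)$ vanishes unless $s\le t\le s+D$, and it depends only on which of $s,\dots,t$ are covered. Hence $T\in[L,n]$, and $K(L,\cdot)$ is determined by $Y_1,\dots,Y_n$.
\item[(ii)] If $L,\dots,n$ are all covered, then $K(L,L+j)=a_j$ for all $j$.
\item[(iii)] Almost surely, $\pick(T)<1$ if and only if $F$ holds. On $F$, $\pick(T)=\last(0)$.
\item[(iv)] $X_{\pick(T)}$ has law $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each $j$, both $(C^j_t)_t$ and $(C^j_t+j)_t$ tile the line. So row $t$ and column $t$ both sum to $\sum_ja_j|C^j_t|$, which is $1$ because $\E J=m$. Since $j,m\le D$, each $C_t^j$ has length at least $j/D$. A translation by $j$ therefore moves a point forward by at most $D$ intervals. The overlap of $C_s^j+j$ with $C_t^j$ depends only on the lengths of $C^j_s,\dots,C^j_t$.

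(ii) All the relevant intervals have length one, so $C^j_L+j=C^j_{L+j}$.

(iii) Suppose that $L,\dots,t$ are all uncovered. Then $C_L^j$ has length $j/m$ and $C^j_t=C^j_L+(t-L)j/m$. Hence $K(L,t)=1$ if $t=r$, and $K(L,t)=0$ otherwise. On $F$ the times $L,\dots,r$ are uncovered, so $T=r$ and $\pick(T)=\last(m)=\last(0)$. Conversely, suppose $\pick(T)<1$. Then no label in $(T-L,T]$ is 2, and all labels in $[1,T-L]$ are 0. So $L,\dots,T$ are uncovered, which forces $T=r$, and $F$ holds.

(iv) Using stationarity, then the column sums, then Lemma~\ref{lem:labels}(iii),
\[
\E\Delta_{\pick(T)}=\sum_{j=0}^D\E\big[K(L,L+j)\Delta_{\pick(L+j)}\big]
=\sum_{j=0}^D\E\big[K(-j,0)\Delta_{\pick(0)}\big]=\E\Delta_{\pick(0)}=\E_\pi\Delta .\qedhere
\]
\end{proof}

\subsection{Bias of ER}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Fix an instance in $\mathcal M_\tau$. It suffices to bound $|\E\Delta_I|$ for updates with $\E_\pi\Delta=0$ whose values lie in an interval of length one. Let $I'$ be the index from steps 1--3 when searches may continue to times before the buffer. By Lemma~\ref{lem:shift}(iii), $I'<1$ implies $Y_1=\dots=Y_{n-1}=0$. Hence
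\begin{equation}\label{eq:Iprime}
|\E\Delta_I-\E\Delta_{I'}|\le(1-p)^{n-1}.
\end{equation}

\emph{Step 1: an exact expression.} Define
\[
e_\ell(d)=\E\big[\zeta_\ell(Y_1,Y_2,\dots)\,\Delta_{\last(d)}\big].
\]
Then $e_0(d)=\E[\one_F\Delta_{\last(d)}]$, and $e_r(d)=0$ because $\zeta_r$ is constant. By Lemma~\ref{lem:shift}(iii), (iv) and Lemma~\ref{lem:labels}(iii),
\[
\E[\one_{F^c}\Delta_{\pick(T)}]=\E\Delta_{\pick(T)}-\E[\one_F\Delta_{\last(0)}]=0 .
\]
Thus step 2 of the algorithm contributes $(1-n^{-2})e_0(n)$ to $\E\Delta_{I'}$. Since $\E\Delta_{\last(n-1)}=0$, step 3 contributes $(1-n^{-2})\E[v(\Delta_{\last(n)}-\Delta_{\last(n-1)})]$. Shifting time by $L-1$ in this term gives
\begin{align}
\frac{\E\Delta_{I'}}{1-n^{-2}}
&=e_0(n)+\sum_{\ell=L}^{r-1}\big[e_\ell(n-L+1)-e_\ell(n-L)\big]\notag\\
&=\sum_{\ell=0}^{r-1}\big[e_\ell(d_\ell+1)-e_{\ell+1}(d_\ell)\big],
\qquad d_\ell=n-\min\{\ell+1,L\}.\label{eq:telescope}
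\end{align}
To check the second equality, note that the terms with $\ell<L$ telescope to $e_0(n)-e_L(n-L)$. The terms with $\ell\ge L$ add up to the sum in the first line plus $e_L(n-L)-e_r(n-L)$.

\emph{Step 2: each term measures the influence of one old label.} Fix $\ell$ and let $d=d_\ell$. By stationarity,
\[
e_\ell(d+1)-e_{\ell+1}(d)=\E\big[\big(\zeta_\ell(Y_0,Y_1,\dots)-\zeta_{\ell+1}(Y_1,\dots)\big)H\big],
\qquad H=\E[\Delta_{\last(d)}\mid Y_0,Y_1,\dots].
\]
The quantity $(\last(d)-1)_+$ is determined by $Y_1,\dots,Y_d$. We claim that changing $Y_0$ alone changes $H$ by at most $\tau^{(\last(d)-1)_+}$. This is clear if $\last(d)\le0$. Suppose $\last(d)=i\ge1$. By Lemma~\ref{lem:labels}(ii), given the labels, $S_1,\dots,S_i$ is a Markov chain whose kernels do not depend on $Y_0$. Their rows are mixtures of rows of $P$, so any two rows are within $\tau$ in total variation. Each kernel therefore contracts total variation by a factor $\tau$, and changing $Y_0$ changes the law of $S_i$ by at most $\tau^{i-1}$. The law of $X_i$ given $S_i$ does not depend on $Y_0$, which proves the claim.

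Since the labels are independent, $\zeta_{\ell+1}(Y_1,\dots)$ is the conditional mean of $\zeta_\ell(Y_0,Y_1,\dots)$ given $Y_1,Y_2,\dots$. We may therefore subtract from $H$ its minimum over $Y_0$. This expresses the term as a difference of two nonnegative expectations with a common upper bound:
\begin{equation}\label{eq:influence}
|e_\ell(d+1)-e_{\ell+1}(d)|\le\E\big[\zeta_{\ell+1}(Y_1,\dots)\,\tau^{(\last(d)-1)_+}\big].
\end{equation}

\emph{Step 3: summation.} Let $j=(m-\ell-1)_+$, so that $j\le m\le d$. From the definition of $F$,
\[
\zeta_{\ell+1}(Y_1,\dots)\le(1-p)^{m-j}\,\one\{Y_1=\dots=Y_j=0\}.
\]
Split the right side of \eqref{eq:influence} by the value of $\last(d)$. The event $\last(d)\le0$ contributes at most $(1-p)^{m-j+d}$. This is at most $(1-p)^n$, because $m-j=\min\{\ell+1,m\}$ and $m\ge L$. Values in $[1,j]$ contribute nothing. A value $i\in(j,d]$ contributes at most
\[
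(1-p)^{m}(1-p)^{d-i}\tau^{i-1}\le(1-p)^m\,\bar\tau^{\,n-L-1},\qquad\bar\tau=\max\{\tau,1-p\}.
\]
Combining these bounds with \eqref{eq:Iprime} and \eqref{eq:telescope},
\[
\Bias_\tau(\ER_f)\le(n+1)(1-p)^{n-1}+n^2(1-p)^m\,\bar\tau^{\,n-L-1}.
\]
The bias bound follows from \eqref{eq:a}, since $\min\{\lambda,\lambda\bar f+\min\{\eta,\lambda\}\}=\min\{\lambda,\lambda\bar f+\eta\}$.

For the recency, let $G$ be the event that $L,\dots,n$ are all covered. Then
\begin{equation}\label{eq:G}
\prob(G^c)\le n(1-c)^L\le n^{-2}.
\end{equation}
On $G$ the event $F$ fails, $T$ has the law of $L+J$, and $T-L<\pick(T)\le T$. Hence $\E I=m+O(L)$.
\end{proof}

\subsection{Variance of ER and IR}

The weights of ER average over the rejection coins, as in the Rao--Blackwellized estimators of \citet{casella1996}. We compare both algorithms with a weighted sum of martingale differences.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
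By subtracting a constant and rescaling, assume $\E_\pi\Delta=0$ and $|\Delta|\le1$. Put $\xi_t=\rho_t\Delta_t$, which has mean zero. The state chain $P_\mu$ is finite and irreducible, so the Poisson equation $\phi(s)-(P_\mu\phi)(s)=\E[\xi_t\mid S_t=s]$ has a solution. Then
\[
\xi'_t=\xi_t+\phi(S_{t+1})-\phi(S_t)
\]
is a bounded, stationary martingale difference sequence. Set $\sigma^2=\E(\xi_0')^2$. For any summable sequence $(\omega_t)$, summation by parts gives
\begin{equation}\label{eq:parts}
\Big|\sum_t\omega_t(\xi_t-\xi_t')\Big|\le\|\phi\|_\infty\sum_t|\omega_{t+1}-\omega_t| .
\end{equation}
Below, implied constants depend only on $M$, $f$ and $\|\phi\|_\infty$. We also use that $\rho_t-1$ is a martingale difference sequence bounded by $M$.

\emph{IR.} Let $W=\sum_iw_i^{\IR}\Delta_i$, and let $\bar\rho$ and $\bar\xi$ be averages over the buffer. Then $\bar\rho W=\bar\xi$, that is,
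\[
W=\bar\xi+(1-\bar\rho)W.
\]
By Azuma's inequality and \eqref{eq:parts}, $\bar\xi$ and $1-\bar\rho$ have $L^4$ norm $O(n^{-1/2})$. As $|W|\le1$, so does $W$. The Cauchy--Schwarz inequality now gives $\|W-\bar\xi\|_2=O(1/n)$. With \eqref{eq:parts}, this yields $n\E W^2\to\sigma^2$.

\emph{ER.} Let $g_t$ be the conditional expectation, given the trajectory, of the update at the largest $i\le t$ with $Y_i=2$. On $G$, step 2 of the algorithm returns this index for $t=L+j$ with probability $a_j$. By \eqref{eq:G} and conditional Jensen,
\begin{equation}\label{eq:approx}
\Big\|\sum_iw_i^{\ER_f}\Delta_i-\sum_ja_jg_{L+j}\Big\|_2\le2n^{-2}+2\,\prob(G^c)^{1/2}=O(1/n).
\end{equation}
The sequence $g_t$ is stationary, satisfies $|g_t|\le1$, and obeys $g_t=c\rho_t\Delta_t+(1-c\rho_t)g_{t-1}$. With the martingale differences $\psi_t=(\rho_t-1)g_{t-1}$, this reads
\begin{equation}\label{eq:rec}
g_t=(1-c)g_{t-1}+c(\xi_t-\psi_t).
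\end{equation}
Unrolling gives $g_0=c\sum_{u\ge0}(1-c)^u(\xi_{-u}-\psi_{-u})$. By \eqref{eq:parts} and orthogonality of martingale differences, $\|g_0\|_2=O(\sqrt c)$. Hence $\|\psi_t\|_2=O(\sqrt c)$ as well. Rearranging \eqref{eq:rec} and summing against $a_j$,
\[
\sum_ja_jg_{L+j}=\sum_ja_j\xi_{L+j}-\sum_ja_j\psi_{L+j}-\Big(\frac1c-1\Big)\sum_ja_j(g_{L+j}-g_{L+j-1}).
\]
By \eqref{eq:a}, the second term on the right has $L^2$ norm $O(\sqrt{c/n})$. The third is $O(1/(cn))$ after summation by parts. Both are $O(n^{-2/3})$. With \eqref{eq:parts} and \eqref{eq:approx},
\[
\Big\|\sum_iw_i^{\ER_f}\Delta_i-\sum_ja_j\xi'_{L+j}\Big\|_2=O(n^{-2/3}).
\]
The second sum has second moment $\sigma^2\sum_ja_j^2$, which gives the limit for ER.

\emph{The worst case.} For a centered update we can take $\phi=0$. Both limits are then uniform over instances and centered updates, with
\[
\sigma^2=\E[\rho_0^2\delta_0^2]\le M\,\E\rho_0=M.
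\]
Equality holds for the instance and update in the next subsection, which exist for every $\tau\in(0,1]$.
\end{proof}

\subsection{A Hard Instance}

Fix $n\ge2$, $\tau\in(0,1]$ and a large integer $N$. The actions are $0$ and $1$, with $\mu(1|s)=p$ and $\pi(1|s)=1$ in every state. So the $A_t$ are i.i.d.\ Bernoulli$(p)$, and $\rho_t=MA_t$. A state consists of a binary \emph{word} of length at most $n-1$, a \emph{sign} in $\{-1,1\}$, and a \emph{tag} in $\{1,\dots,N\}$. At each step, with probability $\tau$, the action is appended to the word and only the last $n-1$ letters are kept. Otherwise the word is erased. The sign and tag are redrawn uniformly and independently at each step. When $\tau=1$ we keep only the words of length $n-1$.

The chain is irreducible, and any two rows of $P$ share mass at least $1-\tau$. So the instance lies in $\mathcal M_\tau$. Let $\delta(s,a,s')$ be the sign of $s'$, which is a centered update. Write $Z_t=(A_{t-n+1},\dots,A_t)$.

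The next lemma shows that seeing the states does not help a resampler that does not know $P$.

\begin{lemma}\label{lem:reduce}
Let $w$ be a resampler and $\varepsilon=\Bias_\tau(w)$. There is a map $u$ from $\{0,1\}^n$ to probability vectors such that, with $u_i=u_i(A_1,\dots,A_n)$ and $m_u=\E\sum_ii\,u_i$,
\begin{gather}
\Big|\E\sum_iu_i\one\{Z_i\in Q\}-\E\big[MA_0\one\{Z_0\in Q\}\big]\Big|\le\varepsilon\,\tau^{1-n}\quad\text{for all }Q\subseteq\{0,1\}^n,\label{eq:u1}\\
\E\sum_iu_i(1-A_i)\le\varepsilon,\qquad\E\sum_iu_i^2\le\V_\tau(w),\qquad m_u\le\Rec_\tau(w).\label{eq:u2}
\end{gather}
\end{lemma}

\begin{proof}
Renaming the states by a permutation $\chi$ gives another instance in $\mathcal M_\tau$ with the same policies. Its buffer is $\chi B$, the buffer $B$ with its states renamed. Let $\bar w(B)$ be the average of $w(\chi B)$ over all $\chi$. Apply the definitions of $\Bias_\tau$, $\V_\tau$ and $\Rec_\tau$ to each renamed instance, with the updates renamed accordingly, and average. Using Jensen's inequality for the square, we obtain for every $\Delta$ with values in $[0,1]$
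\[
\Big|\E\sum_i\bar w_i\Delta_i-\E_\pi\Delta\Big|\le\varepsilon,\qquad
\E\Big(\sum_i\bar w_i\delta_i\Big)^2\le\V_\tau(w),\qquad
\E\sum_ii\,\bar w_i\le\Rec_\tau(w).
\]
When $S_1,\dots,S_{n+1}$ are distinct, their images under a uniform permutation form a uniform tuple of distinct states. On that event $\bar w(B)$ equals a function $u^N(A_1,\dots,A_n)$ of the actions alone. Because of the tags, the event fails with probability at most $n^2/N$. The three inequalities therefore hold for $u^N$, with an additive error of at most $n^3/N$.

The signs $\delta_1,\dots,\delta_n$ are uniform and independent of each other and of the actions. So $\E(\sum_iu_i^N\delta_i)^2=\E\sum_i(u_i^N)^2$. The update $\Delta=1-a$ has $\E_\pi\Delta=0$, which gives the first inequality in \eqref{eq:u2}, up to the additive error.

Next let $\Delta(s,a,s')$ indicate that the word of $s$ has length $n-1$ and that this word followed by $a$ lies in $Q$. Then $\Delta_t=1$ exactly when $Z_t\in Q$ and none of the preceding $n-1$ steps erased the word. Erasures are independent of the actions, so
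\[
\E\sum_iu_i^N\Delta_i=\tau^{n-1}\,\E\sum_iu_i^N\one\{Z_i\in Q\},\qquad
\E_\pi\Delta=\E[\rho_0\Delta_0]=\tau^{n-1}\,\E\big[MA_0\one\{Z_0\in Q\}\big].
\]
The resulting inequalities involve only $u^N$ and the actions, whose law does not depend on $N$. The maps $u^N$ lie in a compact set. Any limit point as $N\to\infty$ satisfies \eqref{eq:u1} and \eqref{eq:u2}.
\end{proof}

\subsection{Bias and Recency}

\begin{lemma}\label{lem:flux}
The map $u$ of Lemma~\ref{lem:reduce} satisfies $\varepsilon\ge\tau^{n-1}(1-p)^{\lceil m_u\rceil}/(2n)$.
\end{lemma}

\begin{proof}
Put $\varepsilon'=\varepsilon\tau^{1-n}$. Apply $u$ to every window $(s,s+n]$, $s\in\mathbb Z$. Time $t$ then receives total probability
\[
R_t=\sum_{i=1}^nu_i(A_{t-i+1},\dots,A_{t-i+n}).
\]
By stationarity, $\E[R_t\one\{Z_t\in Q\}]=\E\sum_iu_i\one\{Z_i\in Q\}$. The actions are independent, and $R_t$ involves none before time $t-n+1$. Hence $\E[R_t\mid (A_s)_{s\le t}]$ is a function of $Z_t$. Let $Q$ be the set on which this function exceeds $MA_t$. Then \eqref{eq:u1} shows that
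\begin{equation}\label{eq:R}
\E[R_t\one_E]\le\E[MA_t\one_E]+\varepsilon'\qquad\text{for every event $E$ determined by }(A_s)_{s\le t}.
\end{equation}

Let $h=\lceil m_u\rceil\le n$ and $E=\{A_{-h+1}=\dots=A_0=0\}$. We count in two ways the probability received on $E$ by the times in $(-h,n]$.

For $-h<t\le0$ we have $E\subseteq\{A_t=0\}$, and \eqref{eq:R} applied to $\{A_t=0\}$ gives $\E[R_t\one_E]\le\varepsilon'$. For $1\le t\le n$ the action $A_t$ is independent of $E$, so \eqref{eq:R} gives $\E[R_t\one_E]\le\prob(E)+\varepsilon'$. Therefore
\[
\sum_{-h<t\le n}\E[R_t\one_E]\le n\,\prob(E)+2n\varepsilon' .
\]
On the other hand, the $h+1$ windows with $-h\le s\le0$ lie inside $(-h,n]$, and each contributes one unit. A window with $1\le s\le n-1$ is independent of $E$ and contributes $\sum_{i\le n-s}\E u_i$ in expectation. The sum of these contributions is $\sum_i(n-i)\E u_i=n-m_u$. Therefore
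\[
\sum_{-h<t\le n}\E[R_t\one_E]\ge(h+1+n-m_u)\,\prob(E)\ge(n+1)\,\prob(E).
\]
Comparing the two bounds gives $2n\varepsilon'\ge\prob(E)=(1-p)^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recency}]
With probability $(1-p)^n$ all actions in the buffer are $0$, and then $\sum_iu_i(1-A_i)=1$. So \eqref{eq:u2} gives $\varepsilon\ge(1-p)^n$. The second bound follows from Lemma~\ref{lem:flux} and $m_u\le\Rec_\tau(w)$.
\end{proof}

\subsection{The Frontier}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Theorem~\ref{thm:recency} rules out exponents larger than $\lambda$. For (b), the profile $f_x$ has mean at least $x$. By Theorem~\ref{thm:bias}, $\ER_{f_x}$ attains exponent $\min\{\lambda,\lambda x+\eta\}=\beta$. Theorem~\ref{thm:var} gives the limit of the variance ratio.

For (a), first let $x<1$. Take a sequence that attains exponent $\beta$, and for each $n$ take $u$ from Lemma~\ref{lem:reduce}. Then $\varepsilon\to0$, and Lemma~\ref{lem:flux} gives $\eta n+\lambda m_u\ge\beta n-o(n)$. That is, $m_u/n\ge x-o(1)$. Put $b_i=\E[u_iA_i]\ge0$. By \eqref{eq:u2},
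\[
\sum_ib_i\to1,\qquad\sum_i\frac in\,b_i\ge\frac{m_u}n-\varepsilon\ge x-o(1).
\]
The Cauchy--Schwarz inequality gives $b_i^2\le p\,\E u_i^2$, and so
\[
\frac nM\,\V_\tau(w)\ge n\sum_ib_i^2 .
\]
Write $f_x(t)=(c_0+c_1t)_+$ with $c_1\ge0$. For $x\le1/2$ we have $c_0=1$ and $c_1=0$. For $x>1/2$ the mean of $f_x$ is $x$. In both cases
\[
c_0+c_1x=\int_0^1(c_0+c_1t)f_x(t)\,dt=\kappa(x).
\]
Expanding $(nb_i-f_x(i/n))^2\ge0$ and using $f_x(t)\ge c_0+c_1t$,
\[
n\sum_ib_i^2\ge2\sum_i\Big(c_0+c_1\frac in\Big)b_i-\frac1n\sum_if_x(i/n)^2\ge2\kappa(x)-\kappa(x)-o(1).
\]
Since $n\V_\tau(\IR)\to M$, this proves (a) for $x<1$. If $x=1$, the sequence also attains every smaller exponent. The bound then holds with $\kappa(x')$ for all $x'<1$ close to $1$, and $\kappa(x')\to\infty$.
\end{proof}

\end{document}
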